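\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\E}{\mathbf{E}}

\title{A short proof of the error bounds for combined $\ell_1$\\ and greedy $\ell_0$ penalized least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the non-asymptotic error bounds of Pokarowski and Mielniczuk for the screening--ordering--selection (SOS) algorithm, with the original assumptions and constants. Wrong screening, wrong ordering and underfitting each force a large value of one of finitely many linear forms in the noise, so one normal tail bound covers all three. For overfitting we use a $\chi^2$ tail inequality, obtained by conditioning, which turns the union bound over all supermodels into a binomial sum. No oracle inequality, lower bound on $\chi^2$ tails or estimate of the gamma function is needed. The proof also covers the ordering--selection (OS) algorithm. It raises the constant in the exponent of the ordering error from about $0.086$ to $1/8$, which is optimal for OS.
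\end{abstract}

\section{Introduction}
The Lasso recovers the support of a sparse linear model only under restrictive {\it irrepresentable conditions} \citep{MB06,ZY06}. Its estimation error is controlled under the milder {\it restricted eigenvalue condition} \citep{BRT09}, and this makes it a good screening device, especially after thresholding \citep{Zhou09,Zhou10}. Once few predictors remain, one can rank them by their $t$ statistics and minimize a {\it generalized information criterion} (GIC) along the ranking \citep{ZL95}. \citet{PM13}, hereafter PM, joined these steps into the {\it screening--ordering--selection} (SOS) algorithm. Their main result, Theorem 1, bounds the probabilities of its four possible errors: wrong screening (T1), wrong ordering (T2), underfitting (T3) and overfitting (T4). All our references to PM concern the 2013 preprint.

The proof in PM uses different tools for different errors. Part (T1) is deduced from a sparse oracle inequality and two of its corollaries. For (T2), a difference of residual sums of squares of non-nested models is decomposed into a constant, a linear form and two quadratic forms, and the resulting tails are balanced. Part (T4) is the hardest. There the terms of a union bound are shown to decrease with the model size. This takes upper and lower bounds on $\chi^2$ tails, an inequality for ratios of gamma functions and an analysis of three auxiliary functions.

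We know of no other proof of the theorem, as later work concerns other algorithms. \citet{MPP15} prove consistency of a related ranking by $t$ statistics. \citet{PRSFM19} and \citet{KM19} rank by the Lasso coefficients instead. The former paper handles quadratic forms by a Chernoff inequality. That tool is simple, but already for one degree of freedom it exceeds the normal tail bound appearing in PM by an unbounded factor.

We prove the theorem as stated, using two observations. First, deleting one predictor increases the residual sum of squares by the square of a single normal variable. Comparing each such variable with a fixed threshold gives (T2) and (T3) without any quadratic forms. Second, if the mean of $m$ squared normal variables exceeds a level, then so does one of them. We apply the normal tail bound to that variable and an exponential moment to the other $m-1$. The result has the form $m\rho^{m-1}$ times the normal tail bound, so the binomial formula sums it over all supermodels, and (T4) follows. Finally, (T1) is read off the optimality conditions for the Lasso. As a by-product we obtain smaller bounds in (T2) and (T4).

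Several ingredients are borrowed. The unions over models and the reduction of underfitting to one deleted predictor follow PM. The count of coefficients above the two thresholds follows \citet{Zhou09,Zhou10} and PM. Our use of the optimality conditions is standard \citep{YZ10,Geer14}, and the first observation is the classical description of the numerator of a $t$ statistic. Singling out one large summand and conditioning on the others is the device of \citet{AK06} in rare event simulation. Binomial summation of ordinary Chernoff bounds for GIC appears, for example, in \citet{CC19}.

Section 2 recalls the algorithm. Section 3 defines the two characteristics of a true model which enter the bounds and states one deterministic fact about each. The error bounds are in Section 4, closing comments in Section 5 and proofs in the Appendix.

\section{Selection algorithm}
In this section we fix the setting, keeping the notation of PM.

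\subsection{Linear model and its parametrizations}
Let $y=\mu+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2I_n)$, and let $X=[x_1,\ldots,x_p]$ be a fixed $n\times p$ matrix. Either $\mu=\alpha^*\mathbf{1}_n+X\beta^*$ and $H_0=I_n-\mathbf{1}_n\mathbf{1}_n^\top/n$, or $\mu=X\beta^*$ and $H_0=I_n$. The two cases lead to the practical and the formal Lasso, and we treat them together. With $D={\rm diag}(\|H_0x_j\|)_{j=1}^p$, assumed invertible, put
\[
X_0=H_0XD^{-1},\qquad \theta^*=D\beta^*,\qquad \mu_0=X_0\theta^*,\qquad y_0=H_0y=\mu_0+H_0\varepsilon.
\]
The columns $x_{0j}$ of $X_0$ are unit vectors in the range of $H_0$. We write $\|\cdot\|$ for the $\ell_2$ norm and $|\cdot|$ for the $\ell_1$ norm of a vector or the cardinality of a set.

Models are subsets of $F=\{1,\ldots,p\}$. The true model is $T={\rm supp}(\theta^*)$, and we set $\bar T=F\setminus T$, $t=|T|$ and $\theta^*_{\min}=\min_{j\in T}|\theta_j^*|$. As in PM, $p\geq t+1\geq2$.

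Let $H_{0J}$ be the orthogonal projection onto the span of $(x_{0j})_{j\in J}$, and let $R_J=\|(I_n-H_{0J})y_0\|^2$. For $J\subseteq K$ the matrix $Q=H_{0K}-H_{0J}$ is an orthogonal projection of rank at most $|K\setminus J|$, and $QH_0=Q$. Hence
\begin{equation}\label{nested}
R_J-R_K=\|Qy_0\|^2=\|Q(\mu_0+\varepsilon)\|^2 .
\end{equation}

\subsection{The screening--ordering--selection scheme}
For penalties $r_L>0$ and $r>0$ the SOS algorithm has three steps.
\begin{itemize}
\item Screening. Take a minimizer $\hat\theta$ of $\|y_0-X_0\theta\|^2+2r_L|\theta|$ and put
\[
S_0=\{j:|\hat\theta_j|\geq6r_L\},\quad a_1=6r_L(|S_0|\vee1)^{1/2},\quad S_1=\{j:|\hat\theta_j|\geq a_1\}.
\]
\item Ordering. List the elements $j$ of $S_1$ by decreasing values of $R_{S_1\setminus\{j\}}-R_{S_1}$ and call the list $\hat O$.
\item Selection. Let ${\cal G}$ consist of all initial segments of $\hat O$, including $\emptyset$. Return the smallest $\hat T\in{\cal G}$ which minimizes $R_J+r|J|$ over $J\in{\cal G}$.
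\end{itemize}
The squared $t$ statistics in the model $S_1$ are a common multiple of the differences used in the second step. We work with the differences, as PM do in their proof. They are defined even if the screened columns are collinear. Ties and the choice of $\hat\theta$ may be settled by any measurable rule. The OS algorithm omits screening and takes $S_1=F$.

\section{Characteristics of a true model}
The error bounds depend on two quantities. The first governs ordering and underfitting, and the second governs screening.

\subsection{Kullback-Leibler divergences}
The scaled Kullback-Leibler divergences of PM are
\[
\delta(T\parallel J)=\|(I_n-H_{0J})\mu_0\|^2,\qquad
\delta_k=\min_{j\in T,\ S\supseteq T,\ |S|\leq k}\delta(T\parallel S\setminus\{j\}),\quad k\geq t.
\]
Thus for $S\supseteq T$ with $|S|\leq k$, the number $\delta(T\parallel S\setminus\{j\})$ is at least $\delta_k$ if $j\in T$, and it is zero if $j\in S\setminus T$.

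\begin{Proposition}\label{deletion}
For every $S\supseteq T$ and $j\in S$ there is a nonrandom vector $u_{Sj}$ such that $\|u_{Sj}\|\leq1$ and
\[
R_{S\setminus\{j\}}-R_S=\Big(\sqrt{\delta(T\parallel S\setminus\{j\})}+u_{Sj}^\top\varepsilon\Big)^2 .
\]
\end{Proposition}

\subsection{Restricted eigenvalue}
Let
\[
\kappa^2=\kappa^2(T,3)=\min_{\nu\neq0,\ |\nu_{\bar T}|\leq3|\nu_T|}\frac{\|X_0\nu\|^2}{\|\nu_T\|^2}.
\]
A coordinate vector supported in $T$ shows that $\kappa\leq1$. For SOS we keep the standing assumption of PM that $\kappa>0$ and
\[
s=t+\lfloor t^{1/2}\kappa^{-2}\rfloor\leq n .
\]
Screening succeeds when $S_1$ belongs to ${\cal T}_n=\{S\subseteq F: S\supseteq T,\ |S|\leq s\}$.

\begin{Proposition}\label{screening}
If $\theta^*_{\min}\geq10\,r_Lt^{1/2}\kappa^{-2}$ and $\max_j|x_{0j}^\top\varepsilon|\leq r_L/2$, then $S_1\in{\cal T}_n$.
\end{Proposition}

\section{Error bounds for SOS and OS algorithms}
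We now state Theorems 1 and 2 of PM. All their bounds can be written in terms of the functions
\[
\psi(w)=e^{-w}(\pi w)^{-1/2},\qquad B_a(w)=e^{aw}\psi(w)=e^{-(1-a)w}(\pi w)^{-1/2},\qquad w>0 .
\]

\subsection{Error bounds for SOS}
Let $O_S$ be the set of orderings of $S$ in which every element of $T$ comes before every element of $S\setminus T$. Put $c_1=(3+6\sqrt2)^{-1}$ and $c_2=(6+4\sqrt2)^{-1}$.

\begin{Theorem}[PM]\label{Th1}
The following implications hold for every $a\in(0,1)$.

\noindent(T1) If $8a^{-1}\sigma^2\log p\leq r_L^2\leq c_1^2t^{-1}\kappa^4\theta_{\min}^{*2}$, then
\[
P(S_1\notin{\cal T}_n)\leq B_a\Big(\frac{r_L^2}{8\sigma^2}\Big).
\]
(T2) If $a^{-1}\sigma^2\log p\leq c_2(s-t+2)^{-1}\delta_s$, then
\[
P(S_1\in{\cal T}_n,\ \hat O\notin O_{S_1})\leq\frac32B_a\Big(\frac{c_2\delta_s}{\sigma^2}\Big).
\]
(T3) If $r<at^{-1}\delta_t$ and $8a^{-1}\sigma^2\log t\leq(1-a)^2\delta_t$, then
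\[
P(S_1\in{\cal T}_n,\ \hat O\in O_{S_1},\ |\hat T|<t)\leq\frac12B_a\Big(\frac{(1-a)^2\delta_t}{8\sigma^2}\Big).
\]
(T4) If $4a^{-1}\sigma^2\log p\leq r$, then
\[
P(S_1\in{\cal T}_n,\ \hat O\in O_{S_1},\ |\hat T|>t)\leq B_a\Big(\frac{r}{2\sigma^2}\Big).
\]
\end{Theorem}

Our proof uses the constants only through the inequalities $c_1\leq1/10$ and $c_2\leq1/8$. The theorem therefore remains true with $c_1=1/10$ and $c_2=1/8$. In (T4) we obtain the bound $e(p-t)\psi(r/(2\sigma^2))$. Its factor in front of $\psi$ is linear in $p$, while the corresponding factor in the statement is at least $p^2$.

\subsection{Error bounds for OS}
Now let $p\leq n$, $S_1=F$ and ${\cal T}_n=\{F\}$. No condition on $\kappa$ is needed, and we set $B_a(0)=\infty$.

\begin{Theorem}[PM]\label{Th2}
Parts (T3) and (T4) hold for the OS algorithm. If $a\in(0,1)$ and $a^{-1}\sigma^2\log(t(p-t))\leq c_2\delta_p$, then
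\[
P(\hat O\notin O_F)\leq\frac32B_a\Big(\frac{c_2\delta_p}{\sigma^2}\Big).
\]
\end{Theorem}

Here too $c_2$ may be replaced by $1/8$, but by no larger number. To see this, fix $\delta>0$ and take $p=2$, $T=\{1\}$, $x_{01}^\top x_{02}=-c\in(-1,0)$ and $\theta_1^*=(\delta/(1-c^2))^{1/2}$. Then $\delta_p=\delta$ and every $a\in(0,1)$ is admissible. The vectors of Proposition~\ref{deletion} can be taken as
\[
u_{F1}=\frac{x_{01}+cx_{02}}{\sqrt{1-c^2}},\qquad u_{F2}=\frac{x_{02}+cx_{01}}{\sqrt{1-c^2}},\qquad\text{so that}\quad u_{F1}^\top u_{F2}=c .
\]
As $c\to1$, the probability of wrong ordering tends to $P(|\sqrt\delta+\sigma Z|<|\sigma Z|)=P(Z<-\sqrt\delta/(2\sigma))$, where $Z\sim N(0,1)$. The logarithm of this limit is asymptotic to $-\delta/(8\sigma^2)$ as $\delta\to\infty$.

\section{Concluding remarks}
The error bounds for SOS and OS rest on two deterministic facts, Propositions~\ref{deletion} and~\ref{screening}, and on two properties of a standard normal variable $Z$: the tail bound (\ref{mills}) below and the equality $\E\exp(3Z^2/8)=2$. The comparison of consecutive $\chi^2$ tails, which is the longest step of the original argument, is replaced by Lemma~\ref{chi} and the binomial formula. The proofs of (T3) and (T4) use only the fact that ${\cal G}$ is nested and contains $T$. They therefore apply unchanged to any other data-dependent ranking of predictors.

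\appendix
\section*{Appendix A.}

\subsection*{A.1 Proofs for Section 3.}

\begin{proof}[Proof of Proposition \ref{deletion}]
The projection $Q=H_{0S}-H_{0,S\setminus\{j\}}$ has rank at most one, so $Q=uu^\top$ with $\|u\|\in\{0,1\}$. Choose the sign of $u$ so that $u^\top\mu_0\geq0$. Since $H_{0S}\mu_0=\mu_0$, we have $\delta(T\parallel S\setminus\{j\})=\|Q\mu_0\|^2=(u^\top\mu_0)^2$. By (\ref{nested}), $R_{S\setminus\{j\}}-R_S=(u^\top\mu_0+u^\top\varepsilon)^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{screening}]
Put $\Delta=\hat\theta-\theta^*$ and $b=t^{1/2}\kappa^{-2}\geq t^{1/2}$. The optimality conditions for the Lasso read
\[
X_0^\top X_0\Delta=X_0^\top\varepsilon-r_Lz,\qquad\text{where } |z_j|\leq1\text{ and } z_j\hat\theta_j=|\hat\theta_j|.
\]
Take the inner product with $\Delta$. As $\Delta_j=\hat\theta_j$ for $j\in\bar T$, we get
\[
\|X_0\Delta\|^2\leq\tfrac32r_L|\Delta_T|-\tfrac12r_L|\Delta_{\bar T}| .
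\]
Hence $|\Delta_{\bar T}|\leq3|\Delta_T|$, and so $\kappa^2\|\Delta_T\|^2\leq\|X_0\Delta\|^2\leq\frac32r_Lt^{1/2}\|\Delta_T\|$. Therefore
\begin{equation}\label{lasso}
\|\Delta_T\|\leq\tfrac32r_Lb,\qquad |\hat\theta_{\bar T}|\leq3t^{1/2}\|\Delta_T\|\leq\tfrac92r_Lt^{1/2}b .
\end{equation}
The second bound gives $|S_0|\vee1\leq t+|\hat\theta_{\bar T}|/(6r_L)\leq\frac74b^2$, whence $a_1\leq8r_Lb$. The first gives $|\hat\theta_j|\geq(10-\frac32)r_Lb>a_1$ for $j\in T$. Thus $T\subseteq S_1\subseteq S_0$, which implies $a_1\geq6r_Lt^{1/2}$. By (\ref{lasso}) again, the integer $|S_1\setminus T|$ is at most $|\hat\theta_{\bar T}|/a_1\leq b$, so $|S_1|\leq s$.
\end{proof}

\subsection*{A.2 Proofs for Section 4.}
For $Z\sim N(0,1)$ the density of $Z^2/2$ is $\psi$. Integrating the inequality $\psi(w+h)\leq e^{-h}\psi(w)$ over $h\geq v$ gives Mills' inequality in the form
\begin{equation}\label{mills}
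P(Z^2/2\geq w+v)\leq e^{-v}\psi(w),\qquad w>0,\ v\geq0 .
\end{equation}
In particular, for $\tau>0$ and a nonrandom $u$ with $\|u\|\leq1$,
\begin{equation}\label{linear}
2P(u^\top\varepsilon\leq-\tau)=P(|u^\top\varepsilon|\geq\tau)\leq\psi\big(\tau^2/(2\sigma^2)\big).
\end{equation}

\begin{Lemma}\label{chi}
Let $w>0$ and $\rho=2e^{-3w/4}$. For every integer $m\geq1$,
\[
P(\chi_m^2\geq2mw)\leq m\rho^{m-1}\psi(w).
\]
\end{Lemma}

\begin{proof}
Let $\xi_i=Z_i^2/2-w$, where $Z_1,\ldots,Z_m$ are independent $N(0,1)$. Then $\E e^{3\xi_i/4}=\rho$. By (\ref{mills}), for every real $v$,
\[
P(\xi_1\geq v\vee0)\leq e^{-(v\vee0)}\psi(w)\leq e^{-3v/4}\psi(w).
\]
If $\sum_i\xi_i\geq0$, then some $\xi_i\geq0$. Using symmetry and then conditioning on $V=-(\xi_2+\cdots+\xi_m)$, we obtain
\[
P\Big(\sum_{i=1}^m\xi_i\geq0\Big)\leq mP(\xi_1\geq V\vee0)\leq m\psi(w)\,\E e^{-3V/4}=m\rho^{m-1}\psi(w).\qedhere
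\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th1}]
In each part $w$ denotes the argument of $B_a$ in the asserted bound.

\medskip\noindent
{\it Part (T1).} The assumptions say that $p\leq e^{aw}$ and $\theta^*_{\min}\geq c_1^{-1}r_Lt^{1/2}\kappa^{-2}$, where $c_1^{-1}\geq10$. By Proposition~\ref{screening} and (\ref{linear}),
\[
P(S_1\notin{\cal T}_n)\leq\sum_{j=1}^pP(|x_{0j}^\top\varepsilon|\geq r_L/2)\leq p\,\psi(w)\leq B_a(w).
\]

\medskip\noindent
{\it Part (T2).} The assumption says that $p^{s-t+2}\leq e^{aw}$, so $\delta_s>0$. Fix $S\in{\cal T}_n$ and put $\tau=\sqrt{\delta_s}/2$. Suppose that
\[
u_{Sj}^\top\varepsilon>-\tau\ \text{ for all } j\in T,\qquad |u_{Sj}^\top\varepsilon|<\tau\ \text{ for all } j\in S\setminus T .
\]
By Proposition~\ref{deletion}, $R_{S\setminus\{j\}}-R_S$ is then larger than $\tau^2$ for $j\in T$ and smaller than $\tau^2$ for $j\in S\setminus T$. So $S$ is ordered correctly, and (\ref{linear}) yields
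\begin{equation}\label{order}
P(S_1=S,\ \hat O\notin O_S)\leq(|S|-t/2)\,\psi\big(\delta_s/(8\sigma^2)\big)\leq(|S|-t/2)\,\psi(w).
\end{equation}
The last step holds because $\psi$ decreases and $c_2\leq1/8$. Each $S\in{\cal T}_n$ equals $T\cup\{i_1,\ldots,i_{s-t}\}$ for some $i_1,\ldots,i_{s-t}\in F$, since the list can be padded with an element of $T$. Hence $|{\cal T}_n|\leq p^{s-t}$. As $|S|\leq p$, the sum of (\ref{order}) over ${\cal T}_n$ is at most $p^{s-t+1}\psi(w)\leq B_a(w)$.

\medskip
On the events in the two remaining parts we have $T\in{\cal G}$. Thus one of $\hat T$ and $T$ contains the other, and
\begin{equation}\label{gic}
R_{\hat T}+r|\hat T|\leq R_T+rt .
\end{equation}

\noindent
{\it Part (T3).} The second assumption says that $t\leq e^{aw}$. If $|\hat T|<t$, then $\hat T\subseteq T\setminus\{j\}$ for some $j\in T$. By (\ref{gic}),
\[
R_{T\setminus\{j\}}-R_T\leq R_{\hat T}-R_T\leq rt<a\delta_t .
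\]
Proposition~\ref{deletion} and the inequality $2\sqrt a\leq1+a$ give
\[
u_{Tj}^\top\varepsilon\leq(\sqrt a-1)\sqrt{\delta_t}\leq-(1-a)\sqrt{\delta_t}/2 .
\]
By (\ref{linear}), this happens for some $j\in T$ with probability at most $t\psi(w)/2\leq B_a(w)/2$.

\medskip\noindent
{\it Part (T4).} The assumption says that $p^2\leq e^{aw}$. If $|\hat T|=t+m$ with $m\geq1$, then $\hat T\supset T$, and (\ref{gic}) gives $R_T-R_{\hat T}\geq mr=2mw\sigma^2$. For a fixed $K\supset T$ of size $t+m$, formula (\ref{nested}) shows that $R_T-R_K=\|(H_{0K}-H_{0T})\varepsilon\|^2$. This variable is distributed as $\sigma^2\chi^2_d$ with $d\leq m$, so it is stochastically at most $\sigma^2\chi^2_m$. Put $q=p-t$. By Lemma~\ref{chi}, the probability in (T4) is at most
\[
\sum_{m=1}^q\binom qm m\rho^{m-1}\psi(w)=q(1+\rho)^{q-1}\psi(w)\leq q\,e^{q\rho}\,\psi(w).
\]
Now $4q\leq4(p-1)\leq p^2$, and $\rho\leq2p^{-3/2}$ because $e^w\geq p^2$. Hence $(q\rho)^2\leq4q^2/p^3\leq1$, and the last bound is at most $e\,q\,\psi(w)\leq p^2\psi(w)\leq B_a(w)$.
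\end{proof}

\begin{proof}[Proof of Theorem \ref{Th2}]
The proofs of (T3) and (T4) apply without change. For the ordering error we may assume that $\delta_p>0$. The derivation of (\ref{order}) applies with $S=F$, with $\delta_p$ in place of $\delta_s$ and with $w=c_2\delta_p/\sigma^2$. It remains to note that $p-t/2=(p-t)+t/2\leq\frac32t(p-t)\leq\frac32e^{aw}$.
\end{proof}

\begin{thebibliography}{14}

\bibitem[Asmussen and Kroese(2006)]{AK06}
S.~Asmussen and D.P. Kroese.
\newblock Improved algorithms for rare event simulation with heavy tails.
\newblock \emph{Advances in Applied Probability}, 38:545--558, 2006.

\bibitem[Bickel et~al.(2009)]{BRT09}
P.~Bickel, Y.~Ritov, and A.~Tsybakov.
\newblock Simultaneous analysis of Lasso and Dantzig selector.
\newblock \emph{Annals of Statistics}, 37:1705--1732, 2009.

\bibitem[Cheng and Cheng(2019)]{CC19}
C.-W. Cheng and G.~Cheng.
\newblock Enhancing multi-model inference with natural selection.
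\newblock arXiv:1906.02389, 2019.

\bibitem[Kubkowski and Mielniczuk(2019)]{KM19}
M.~Kubkowski and J.~Mielniczuk.
\newblock Selection consistency of Lasso-based procedures for misspecified high-dimensional binary model and random regressors.
\newblock arXiv:1906.04175, 2019.

\bibitem[Maj-Ka\'nska et~al.(2015)]{MPP15}
A.~Maj-Ka\'nska, P.~Pokarowski, and A.~Prochenka.
\newblock Delete or merge regressors for linear model selection.
\newblock arXiv:1505.04008, 2015.

\bibitem[Meinshausen and B\"uhlmann(2006)]{MB06}
N.~Meinshausen and P.~B\"uhlmann.
\newblock High-dimensional graphs and variable selection with the Lasso.
\newblock \emph{Annals of Statistics}, 34:1436--1462, 2006.

\bibitem[Pokarowski and Mielniczuk(2013)]{PM13}
P.~Pokarowski and J.~Mielniczuk.
\newblock Combined $\ell_1$ and greedy $\ell_0$ penalized least squares for linear model selection.
\newblock arXiv:1310.6062, 2013. Journal version: \emph{Journal of Machine Learning Research}, 16:961--992, 2015.

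\bibitem[Pokarowski et~al.(2019)]{PRSFM19}
P.~Pokarowski, W.~Rejchel, A.~So{\l}tys, M.~Frej, and J.~Mielniczuk.
\newblock Improving Lasso for model selection and prediction.
\newblock arXiv:1907.03025, 2019.

\bibitem[van~de Geer(2014)]{Geer14}
S.~van~de Geer.
\newblock Statistical theory for high-dimensional models.
\newblock arXiv:1409.8557, 2014.

\bibitem[Ye and Zhang(2010)]{YZ10}
F.~Ye and C.-H. Zhang.
\newblock Rate minimaxity of the Lasso and Dantzig selector for the $\ell_q$ loss in $\ell_r$ balls.
\newblock \emph{Journal of Machine Learning Research}, 11:3519--3540, 2010.

\bibitem[Zhao and Yu(2006)]{ZY06}
P.~Zhao and B.~Yu.
\newblock On model selection consistency of Lasso.
\newblock \emph{Journal of Machine Learning Research}, 7:2541--2563, 2006.

\bibitem[Zheng and Loh(1995)]{ZL95}
X.~Zheng and W.-Y. Loh.
\newblock Consistent variable selection in linear models.
\newblock \emph{Journal of the American Statistical Association}, 90:151--156, 1995.

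\bibitem[Zhou(2009)]{Zhou09}
S.~Zhou.
\newblock Thresholding procedures for high dimensional variable selection and statistical estimation.
\newblock In \emph{NIPS}, pages 2304--2312, 2009.

\bibitem[Zhou(2010)]{Zhou10}
S.~Zhou.
\newblock Thresholded Lasso for high dimensional variable selection and statistical estimation.
\newblock arXiv:1002.1583, 2010.

\end{thebibliography}
\end{document}
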